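# Distributed Dual Coordinate Ascent Without the Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoCoA damps the updates of its $K$ workers by a factor $\theta=\beta_K/K$, and it also makes the workers wait for one another. We ask how much damping replaces the waiting, with no assumption on timing. Let $\kappa=1+\sigma_{\min}/(\lambda n\gamma)$ be the data parameter in the CoCoA rate. For $K\le3$, an absolute constant suffices. For $K\ge4$ and $\kappa$ above an absolute constant, the largest safe damping factor is $\kappa^{-\Theta(K)}$. In particular, the default averaging can fail with four workers. The exponential dependence on $K$ persists for every fixed $\kappa>1$, even for ridge regression with one data point per worker.

## 1 Introduction

In a synchronous distributed method, each round lasts as long as its slowest worker. The CoCoA framework of Jaggi et al. [1] seems well placed to avoid this cost. Its workers own disjoint dual variables, and their updates are already scaled down so that $K$ of them can be applied without knowledge of each other. If the master applied each update on arrival, there would still be only $K$ updates outstanding. This suggests that some mild damping, perhaps the default $1/K$, makes the barrier at the reduce step unnecessary.

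We show that a constant damping factor can always replace the barrier, for all smooth losses and any local solver with geometric improvement. The factor depends on the data only through $\kappa$, and does not depend on delays or relative speeds. From four workers on, however, it must be very small. The reason is that fast workers can move the shared vector a long way while making almost no progress, so that a single late update undoes their work. Every three additional workers strengthen this effect by a power of $\kappa$.

**Related Work.** Existing guarantees for asynchronous block methods use a maximum-norm contraction [4, 5], step sizes tied to the delays [5, 6, 7, 9], or blocks drawn independently of the delays [10]. To our knowledge, Theorem 1 is the first constant-step guarantee for workers with fixed blocks that needs none of these. Theorems 2 and 3 show that its step size is optimal up to the constant in the exponent.

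**Paper Outline.** Sections 2 and 3 define the problem and the method. Section 4 states the results, and Section 5 compares them with earlier work. The appendices contain the proofs.

## 2 Setup

Consider minimizing $\frac\lambda2\|w\|^2+\frac1n\sum_i\ell_i(w^Tx_i)$ with convex, $(1/\gamma)$-smooth losses. Multiplying the dual objective by $-\lambda n^2$ gives the problem

$$\min_{\alpha\in\mathbb R^n}\ F(\alpha):=\tfrac12\|X\alpha\|^2+\sum_{i=1}^n\phi_i(\alpha_i),\qquad \phi_i(a):=\lambda n\,\ell_i^*(-a).\tag{1}$$

Here $X$ has columns $x_i$, and each $\phi_i$ is $\mu$-strongly convex with $\mu:=\lambda n\gamma$. We write $F^*$ for the minimum. From now on $w:=X\alpha$, which is the primal vector multiplied by $\lambda n$.

Worker $k$ holds a block $\alpha_{[k]}$ and the corresponding columns $X_{[k]}$. As in [1], let

$$\sigma_{\min}:=\max_{\alpha\ne0}\frac{\sum_k\|X_{[k]}\alpha_{[k]}\|^2-\|X\alpha\|^2}{\|\alpha\|^2}.$$

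A *$(K,\kappa)$-instance* is a problem (1) on $K\ge2$ workers with $1+\sigma_{\min}/\mu\le\kappa$.

Every choice of closed $\mu$-strongly convex functions $\phi_i$ comes from smooth convex losses. Rescaling $F$ enforces $\|x_i\|\le1$, and translating $\alpha$ moves any starting point to $0$. Both operations preserve the form (1) and the value of $\sigma_{\min}/\mu$. We may therefore allow any data norms and any start with $F(\alpha^{(0)})<\infty$.

## 3 Method Description

The method keeps the local subproblems and messages of [1] and removes the barrier.

> **Algorithm 1: CoCoA without the barrier**
>
> **Input:** damping factor $\theta=\beta_K/K\in(0,1]$.
>
> **Initialize:** every worker calls LocalDualMethod at $\alpha^{(0)}$.
>
> **for** $t=1,2,\dots$, when worker $k=k_t$ delivers its update $\Delta\alpha_{[k]}$:
>
> 1. Set $\alpha_{[k]}\leftarrow\alpha_{[k]}+\theta\Delta\alpha_{[k]}$ and $w\leftarrow w+\theta X_{[k]}\Delta\alpha_{[k]}$.
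> 2. Worker $k$ receives the new $w$ and calls LocalDualMethod$(\alpha_{[k]},w)$.

**Notation.** A *schedule* is any fixed sequence $(k_t)$ in which every worker occurs infinitely often. We cut it into *epochs*, each ending as soon as all workers have delivered within it. The local suboptimality $\varepsilon_k(\alpha)$ is the largest decrease of $F$ obtainable by changing block $k$ alone.

## 4 Convergence Analysis

We use the assumption of [1] on the local solver, with fresh randomness in each call.

**Assumption 1 (Local Geometric Improvement).** There is $\Theta\in[0,1)$ such that a call on block $k$ at any $\alpha$ returns an update with $\mathbf E\,\varepsilon_k(\alpha+\Delta\alpha_{[k]})\le\Theta\,\varepsilon_k(\alpha)$.

LocalSDCA satisfies this assumption [1, Proposition 1]. We call the solver *exact* if $\Theta=0$.

**Theorem 1.** *Run Algorithm 1 on a $(K,\kappa)$-instance under Assumption 1, with*

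$$\theta\le(1-\Theta)^2\cdot\begin{cases}10^{-6}&K\le3,\\ (300\kappa)^{-K}&K\ge4.\end{cases}$$

*For every schedule, the iterate $\alpha$ at the end of epoch $T$ satisfies*

$$\mathbf E[F(\alpha)-F^*]\le\Big(1-(1-\Theta)\frac{\theta}{200\kappa}\Big)^T\big(F(\alpha^{(0)})-F^*\big).$$

The synchronous rate in [1] is $1-(1-\Theta)\theta/\kappa$ with $\theta=1/K$. The essential price of removing the barrier is therefore the restriction on $\theta$. The next result shows that a restriction of this form is necessary.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $K\ge4$ and*

$$(C/\kappa)^{\lfloor(K-1)/3\rfloor/4}\le\theta\le1,$$

*then Algorithm 1 with exact solvers fails to converge on some $(K,\kappa)$-instance and some schedule.*

Theorem 2 uses piecewise quadratic losses and needs $\kappa$ to be large. Neither is needed for the exponential dependence on $K$.

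**Theorem 3.** *For every $\kappa>1$ there are $C_\kappa,c_\kappa>0$ with the following property. If $C_\kappa e^{-c_\kappa K}\le\theta\le1$, then there are a ridge regression $(K,\kappa)$-instance with one data point per worker and a schedule on which Algorithm 1 with exact solvers has unbounded iterates.*

With one point per worker, LocalSDCA is exact, so Theorem 3 applies to it directly.

Let $\theta^*(K,\kappa)$ be the supremum of those $\bar\theta\le1$ for which every $\theta\le\bar\theta$ gives convergence to the optimum, with exact solvers, on all $(K,\kappa)$-instances and all schedules. The three theorems give the following.

**Corollary 4.** *There is an absolute constant $\kappa_0$ such that:*

1. *For $K\le3$, $\theta^*(K,\kappa)\ge10^{-6}$ for all $\kappa$.*
2. *For $K\ge4$ and $\kappa\ge\kappa_0$, $\log(1/\theta^*(K,\kappa))$ is within absolute constant factors of $K\log\kappa$.*
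3. *For every fixed $\kappa>1$, $\log(1/\theta^*(K,\kappa))$ is of order $K$ as $K\to\infty$.*

**Note:** If data on different workers are orthogonal, then $\sigma_{\min}=0$, the blocks decouple, and every $\theta\le1$ is safe. Part 3 shows that any fixed positive bound on $\sigma_{\min}/\mu$ already forces exponentially small damping.

## 5 Related Work

**Distributed Primal-Dual Methods.** The analyses of DisDCA [2], CoCoA [1] and CoCoA⁺ [3] are synchronous. From the proof of Theorem 2 in [1] we use the inequality

$$F(\alpha)-F^*\le\kappa\sum_k\varepsilon_k(\alpha).\tag{2}$$

**Asynchronous Block Methods.** In the totally asynchronous model [4, 5], a linear iteration with matrix $M$ converges for all schedules exactly when the entrywise absolute value of $M$ has spectral radius below one. Damping a Jacobi iteration does not help there, since old information can be reused indefinitely. In Algorithm 1 each delivery is followed by a fresh read, and this makes Theorem 1 possible.

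Beyond contractions, the step sizes in [5, 6, 7] depend on the delays, and those in [9] adapt to them. The lower bounds of [8] concern randomly sampled coordinates with bounded delays. DEGAS [10] has delay-free parameters, but samples blocks independently of the delays. This is not possible when each worker owns its data.

**Bounded Concurrency.** Asynchronous SGD admits step sizes governed by the number of workers [11, 12, 13]. We borrow from this literature the observation that each update overlaps at most $K-1$ pending computations. Our lower bounds show that this observation does not lead to a polynomial step size for CoCoA. They concern Algorithm 1 only: other methods, such as [14], tolerate arbitrary delays by design.

**Products of Projections.** Induction on the number of distinct subspaces is a standard way to bound unrestricted products of projections [15, 16]. Lemma 6 adapts it to stale, damped steps on nonquadratic objectives. Turning a vector through many small steps at little loss, and the difference between two and three subspaces, are central to the counterexamples of Paszkiewicz, Kopecká and Müller [17, 18]. These ideas motivated both of our constructions. Appendix B also uses convex interpolation [19] to produce a cycle, in the spirit of [20].

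## 6 Conclusion

Damping can replace the barrier in CoCoA, at a worst-case cost that is constant for three workers and $\kappa^{\Theta(K)}$ for more. The bad schedules are adversarial and have very long epochs, so the results do not predict failure under typical timing. We have not determined the constant in the exponent, the dependence on $\kappa$ for quadratic losses alone, or whether the default $\theta=1/3$ is safe for three workers.

## A Proof of Theorem 1 – Convergence Under Every Schedule

### A.1 Suboptimality of a Group of Workers

Write $u_k=X_{[k]}\alpha_{[k]}$. For a set $A$ of workers, let $\alpha^A$ minimize $F$ over the blocks in $A$, with the other blocks fixed at $\alpha$. Put

$$R_A(\alpha)=\sqrt{2(F(\alpha)-F(\alpha^A))},$$

so that $R_k^2=2\varepsilon_k$. The optimal contribution $u^A=\sum_{k\in A}X_{[k]}\alpha^A_{[k]}$ depends only on $z=\sum_{k\notin A}u_k$.

**Lemma 5.**

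- (a) $\|X(\alpha-\alpha^A)\|^2+\mu\|\alpha-\alpha^A\|^2\le R_A^2$.
- (b) *Both $u^A$ and $z+u^A$ are 1-Lipschitz in $z$.*
- (c) *With the blocks in $A$ fixed, $R_A$ is 1-Lipschitz in $z$.*
- (d) $R_{A\cup\{k\}}\le4\sqrt\kappa\,(R_A+R_k)$.
- (e) *If $\alpha'$ differs from $\alpha$ only on blocks in $A$, then*
$$\|w'-w\|^2\le2(F(\alpha')-F(\alpha))+\sum_{k\in A}\big(R_k(\alpha)^2+2R_k(\alpha)\|u_k'-u_k\|\big).$$

*Proof.* Part (a) is strong convexity. The optimality conditions at two values of $z$ give $\langle\Delta z+\Delta u^A,\Delta u^A\rangle\le0$, which implies (b).

For (c), replace $z$ by $z+h$, and change the blocks in $A$ so that their contribution goes from $u$ to $u'$. By (a), the decrease of $F$ is at most
$$\tfrac12R_A^2-\tfrac12\|u'-u^A\|^2+\langle h,u-u'\rangle\le\tfrac12(R_A+\|h\|)^2,$$
where $R_A$ and $u^A$ refer to $z$.

For (d), assume $k\notin A$. Let $R=R_{A\cup\{k\}}$ and $d=\alpha^{A\cup\{k\}}-\alpha$. Split $Xd=a+b$ into the contributions of $A$ and of $k$. By (a) and the definition of $\sigma_{\min}$, we have $\|a+b\|\le R$ and $\|b\|^2\le\kappa R^2$. Hence $\langle a,b\rangle\ge-2\kappa R^2$. Applying the two parts of $\eta d$ separately, for $\eta\in[0,1]$, gives
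$$\tfrac12(R_A^2+R_k^2)\ge F(\alpha)-F(\alpha+\eta d)+\eta^2\langle a,b\rangle\ge(\eta/2-2\kappa\eta^2)R^2.$$
Take $\eta=1/(8\kappa)$.

For (e), put $d_k=u_k'-u_k$, and let $D_k$ be the change of $F$ when only block $k$ is replaced. Then
$$2(F(\alpha')-F(\alpha))=\|w'-w\|^2+\sum_{k\in A}(2D_k-\|d_k\|^2).$$
By (a), $2D_k\ge\|u_k'-u^{\{k\}}\|^2-R_k^2\ge\|d_k\|^2-2R_k\|d_k\|-R_k^2$. ∎

### A.2 Movement of the Shared Vector While One Worker Computes

Define the *cost* of delivery $t$ by
$$l_t=\frac{\|w^{(t)}-w^{(t-1)}\|^2}{\theta}+\theta R_{k_t}(\alpha^{(t-1)})^2+2|F(\alpha^{(t)})-F(\alpha^{(t-1)})|.$$
For an interval $I$ of deliveries, let $L(I)=\sum_{t\in I}l_t$. The *states* of $I$ are the iterates just before or just after one of its deliveries.

**Lemma 6.** *Let $\Gamma=500$ for $K\le3$, and $\Gamma=18K(36\kappa)^{K-1}$ for $K\ge4$. If some worker does not deliver in $I$, then any two states of $I$ satisfy $\|w-w'\|^2\le\Gamma L(I)$.*

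*Proof.* Let $n_0=\lceil1/\theta\rceil$, so that $1\le\theta n_0\le2$. Three facts hold on any interval of cost $L$.

(i) If $j$ workers deliver at most $n_0$ times each, their steps in $w$ have total length at most $\sqrt{2jL}$. This is Cauchy–Schwarz.

(ii) If worker $k$ delivers at least $n_0$ times, then $R_k\le\sqrt L$ at some state.

(iii) If the steps of the workers outside $A$ have total length $Z$, then $R_A$ varies by at most $Z+\sqrt L$. Indeed, an outside step changes $R_A$ by at most its length, by Lemma 5(c). An inside step changes $R_A^2$ by at most $l_t$. Now use $\sqrt{(Z+S)^2+l}\le Z+\sqrt{S^2+l}$ inductively, in either direction of time.

*General $K$.* Let $L=L(I)$. Number the workers with at least $n_0$ deliveries in $I$ as $1,\dots,m$, in the order in which they reach that count. Then $m\le K-1$. For $j<m$, let $I_j$ be the prefix of $I$ ending with the $n_0$-th delivery of worker $j+1$, and let $I_m=I$. Let $M_j$ be the maximum of $R_{\{1,\dots,j\}}$ on $I_j$, so $M_0=0$.

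On $I_j$, each worker outside $\{1,\dots,j\}$ delivers at most $n_0$ times. Apply Lemma 5(d) at the state of $I_j$ that (ii) provides for worker $j+1$. Then apply (i) and (iii) on $I_{j+1}$ to get
$$M_{j+1}\le4\sqrt\kappa(M_j+\sqrt L)+(\sqrt{2K}+1)\sqrt L.$$
By induction, $M_j+\sqrt L\le\sqrt{2KL}\,(6\sqrt\kappa)^j$. Lemma 5(a,b) now gives
$$\|w-w'\|\le2M_m+\sqrt{2KL}\le3\sqrt{2KL}\,(6\sqrt\kappa)^{K-1}.$$

*The case $K\le3$.* Fix two workers that account for all deliveries in $I$. Cut $I$ into $q$ complete pieces and a remainder, where a piece ends as soon as both workers have delivered $n_0$ times within it.

Consider a piece, or the remainder, of cost $L'$. One worker delivers at most $n_0$ times, so its contribution moves by at most $\sqrt{2L'}$. If the other worker $k$ delivers fewer than $n_0$ times, the same holds for $u_k$. Otherwise (ii) and (iii) give $R_k\le(2+\sqrt2)\sqrt{L'}$ throughout, and by Lemma 5(a,b) the path of $u_k$ has diameter at most $(4+3\sqrt2)\sqrt{L'}$. In both cases the two diameters sum to at most $10\sqrt{L'}$.

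Over all of $I$, the diameters therefore sum to at most $10\sqrt{(q+1)L}$. This settles the case $q=0$.

If $q\ge1$, some complete piece has $L'\le L/q$. Apply (ii) to the worker that ends this piece. We obtain a state $\alpha$ at which both workers have $R_k\le3.5\sqrt{L/q}$. By Lemma 5(e), every state $\alpha'$ of $I$ satisfies
$$\|w'-w\|^2\le L+24.5L+70\sqrt{(q+1)/q}\;L\le125L.$$
The triangle inequality completes the proof. ∎

### A.3 The Potential Function

Put $\delta=1-\Theta$. Since $200K(K-1)\le7^K$ for $K\ge4$, the hypothesis of Theorem 1 implies
$$\theta\le\frac{\delta^2}{400(K-1)\Gamma}.\tag{3}$$

Consider delivery $t$ by worker $k$, whose previous delivery was at time $\tau$ (or $\tau=0$). Its update influences nothing before time $t$. We may thus regard its randomness as drawn at time $t$, and write $\mathbf E_t$ for the expectation over it. Define
$$r=R_k(\alpha^{(\tau)}),\qquad r'=R_k(\alpha^{(\tau)}+\Delta\alpha_{[k]}),\qquad d=X_{[k]}\Delta\alpha_{[k]},$$
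$$p=F(\alpha^{(\tau)})-F(\alpha^{(\tau)}+\theta\Delta\alpha_{[k]}),\qquad e=\|w^{(t-1)}-w^{(\tau)}\|.$$

Convexity gives $p\ge\theta(r^2-r'^2)/2$. By Assumption 1,
$$\bar p:=\mathbf E_tp\ge\theta\delta r^2/2,\qquad \mathbf E_t|p|\le\bar p+\theta r^2\le3\bar p/\delta.$$
Lemma 5(a) gives $\|d\|\le r+r'$, so $\mathbf E_t\|d\|^2\le4r^2$. Lemma 5(c) gives $R_k(\alpha^{(t-1)})\le r+e$. Block $k$ has not changed since time $\tau$, so
$$F(\alpha^{(t)})-F(\alpha^{(t-1)})=-p+\theta\langle d,w^{(t-1)}-w^{(\tau)}\rangle.$$
The last term has expected absolute value at most $2\theta re\le\bar p/2+4\theta e^2/\delta$. Together these bounds give $\mathbf E_tl_t\le(19\bar p+10\theta e^2)/\delta$, and then
$$\mathbf E_tF(\alpha^{(t)})-F(\alpha^{(t-1)})\le-\frac\delta{40}\mathbf E_tl_t+\frac{5\theta}\delta e^2.\tag{4}$$

Let $L_k(t)$ be the cost incurred up to time $t$ strictly after the latest delivery of worker $k$, or since the start if there was none. Define
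$$\Psi_t=F(\alpha^{(t)})-F^*+\frac{5\theta\Gamma}\delta\sum_kL_k(t).$$
Lemma 6 gives $e^2\le\Gamma L_k(t-1)$. Delivery $t$ resets $L_k$ to zero and adds $l_t$ to each of the other $K-1$ terms. By (3) and (4),
$$\mathbf E_t\Psi_t\le\Psi_{t-1}-\frac\delta{80}\mathbf E_tl_t.\tag{5}$$

Now let $I$ be an epoch ending at time $t_1$, and let $t$ be the last delivery of worker $k$ in $I$. Then $R_k(\alpha^{(t)})^2\le l_t/\theta$. Lemmas 5(c) and 6 give
$$R_k(\alpha^{(t_1)})\le\sqrt{l_t/\theta}+\sqrt{\Gamma L_k(t_1)}.$$
Since $\sum_kL_k(t_1)\le(K-1)L(I)$, it follows from (3) that $\sum_kR_k(\alpha^{(t_1)})^2\le3L(I)/\theta$. With (2), this gives $\Psi_{t_1}\le2\kappa L(I)/\theta$.

Summing (5) over $I$ shows that $\mathbf E\Psi$ is divided by at least $1+\delta\theta/(160\kappa)$ in each epoch. Since $\Psi_0=F(\alpha^{(0)})-F^*$ and $\Psi_t\ge F(\alpha^{(t)})-F^*$, Theorem 1 follows. ∎

## B Proof of Theorem 2 – A Power of $\kappa$ for Every Three Workers

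### B.1 Schedules Can Minimize over Any Group

**Lemma 7.** *Suppose the solvers are exact. From any state of Algorithm 1, and for any set $A$, a finite sequence of deliveries by exactly the workers in $A$ brings $\alpha$ arbitrarily close to $\alpha^A$.*

*Proof.* Let one worker deliver repeatedly. After its first, possibly stale, delivery, its block converges geometrically to the block minimizer. Block minimizers depend continuously on the other blocks, so any finite sequence of exact block minimizations can be approximated.

Cyclic exact minimization over $A$ converges to $\alpha^A$. Indeed, strong convexity makes the iterates bounded and the steps square summable. Every limit point is therefore optimal in each block of $A$, and hence jointly optimal, because the nonsmooth part of $F$ is separable. ∎

### B.2 Loads and Engines

We first design the trajectory and afterwards fit losses to it. In this subsection, a worker has a *position* $a$, which is its contribution to the shared vector. A family of triples $(a,s,h)$ of positions, slopes and heights is *$\mu$-convex* if any two of its members satisfy
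$$h'-h-\langle s,a'-a\rangle\ge\mu\|a'-a\|^2.\tag{6}$$
We call the left side the *gap* from $a$ to $a'$.

A *load with supply $\varepsilon>0$* consists of functions $U,W:\mathbb R\to\mathbb R^{d_0}$ and $P:\mathbb R\to\mathbb R$ with a common integer period, all bounded by $1$ in norm. The functions $U$ and $P$ are continuous. On each interval $(i-1,i]$, the functions $U$ and $W$ are affine and
$$\dot P=-\langle W,\dot U\rangle-\varepsilon.$$
Periodicity forces $\varepsilon\le2$. Informally, $U$ is the path that a group of workers must follow, $W$ is the shared vector they see, and $\varepsilon$ is the amount of objective they use up per unit time.

A *$\mu$-engine* for the load is a set of workers together with a periodic sequence of configurations of their positions in some space $\mathbb R^{d_0}\times\mathbb R^{d_1}$. There are finitely many configurations per period. They are labelled by nondecreasing times that include every integer. Each transition has a set of *movers*, which contains every worker whose position changes. We require two properties.

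- In a configuration labelled $x$, the positions sum to $(U(x),z)$ for some $z$.
- For each mover of the transition into this configuration, record its new position and the slope $-(W(x),z)$. Then heights can be assigned so that each worker's records are $\mu$-convex.

**Lemma 8.** *There are absolute constants $C_2,c>0$ such that the following holds for every $J\ge1$ and every positive multiple $N$ of $6$. Each load with supply $\varepsilon\ge(C_2/N)^J$ has a $(c/N^4)$-engine with at most $3J$ workers.*

*Proof.* Stretch time by the factor $N$. The period $m$ is now a multiple of $6$, and the supply is $\eta=\varepsilon/N$. Both $U$ and $W$ vary by at most $2/N$ on each *segment* $(i-1,i]$. Let $(e_i)_{i\in\mathbb Z_m}$ be the standard basis of $\mathbb R^m$. All implicit constants below are absolute.

*Step 1: three workers and a clock.* Name three workers by the residues modulo $3$. For each $v$, give worker $v$ the following positions in $\mathbb R^{d_0}\times\mathbb R^m\times\mathbb R$, interpolated linearly.

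| time | load component | clock component | drive component |
|---|---|---|---|
| $v-1$ | $U(v-2)/3$ | $N(e_{v-3}-e_{v-2})$ | $0$ |
| $v$ | $(2U(v)-U(v-1))/3$ | $N(e_v-e_{v-2})$ | $3(-1)^v/N$ |
| $v+1$ | $U(v+1)/3$ | $N(e_v-e_{v+1})$ | $0$ |

The worker rests on $[v+1,v+2]$, so only workers $i-1$ and $i$ move on segment $i$. The load components sum to $U$, and each moves at speed at most $2/N$. The clock components sum to zero. Assign worker $v$ the height $P(v)$ at time $v$ and the height $0$ at times $v\pm1$.

Each worker traverses a closed polygon. The table shows the following property of the clock.

(∗) For either mover of segment $i$, the inner product of its clock component with $(e_{i-1}-e_{i-2})/N$ equals $1$ on its current edge. It equals $0$ at every other vertex of its polygon.

On segment $i$ we use the clock slope
$$z_i=\big(B(e_{i-1}-e_{i-2})+t_ie_i\big)/N.$$
Here $B$ is a large absolute constant, and $t_i=O(1)$ will be chosen independently of $B$. The inner products of $z_i$ with the clock displacements of workers $i$ and $i-1$ are $t_i$ and $-t_i$. Let $C_0$ be a constant that is large compared with $B^2$.

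*Step 2: large supply, $\eta>C_0/N^2$.* Since $\eta\le2/N$, we have $N>C_0/2$. Discard the drive component and use one transition per segment. The slope at time $i$ is to be $(-W(i),z_i)$.

For each of the two movers, consider the gap from its new position to its previous one. The two gaps sum to
$$P(i-1)-P(i)-\langle W(i),U(i)-U(i-1)\rangle\ge\eta-4/N^2.$$
Choose $t_i=O(1)$ to make them equal. By (∗), the gap to any other vertex is $B-O(1)\ge1$.

Now add $-z_v$ to the clock component of worker $v$ at time $v$. The clock components at time $v$ then sum to $-z_v$, so the recorded slopes are the intended ones. This changes each gap by $O(B^2/N^2)$. For large $C_0$, all gaps between distinct vertices remain at least $1/N^2$. All distances are $O(N)$, so (6) holds with $\mu=c/N^4$. These three workers form an engine.

*Step 3: small supply, $\eta\le C_0/N^2$.* Keep the positions in the table. At time $x=i-1+\xi$ of segment $i$, prescribe the slope
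$$s(x)=\Big(-W(x),\ z_i,\ (-1)^i\big(\tfrac3N(\xi-\tfrac12)-\tfrac{\eta N}6\big)\Big).$$
Both movers have drive velocity $3(-1)^i/N$. Each therefore satisfies
$$\langle\dot s,\dot a\rangle\ge9/N^2-4/N^2=5/N^2,\tag{7}$$
and the drive component contributes $-\eta/2$ to its integral $\int\langle s,\dot a\rangle$ over the segment.

The two movers' integrals thus sum to $P(i)-P(i-1)$. Choose $t_i=O(1)$ so that the integral is $P(i)$ for worker $i$, and hence $-P(i-1)$ for worker $i-1$. The equation $\dot h=\langle s,\dot a\rangle$ then extends the assigned heights continuously along each polygon.

To check (6), parametrize a polygon with unit time per edge. Let $a$ be a point on an edge, with slope $s$, and let $a'$ be any point of the polygon. Let $a''$ be the point of the edge of $a$ nearest to $a'$ in this parametrization. Write $d_1$ for the parameter distance from $a$ to $a''$, and $d_2$ for that from $a''$ to $a'$, capped at $1$.

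By (7), the gap from $a$ to $a''$ is at least $5d_1^2/(2N^2)$. By (∗), the $B$-term of $s$ adds $Bd_2$ when the target changes from $a''$ to $a'$. The height and the inner product with the rest of $s$ are $O(1)$-bounded and $O(1)$-Lipschitz along the polygon, so they change by $O(d_2)$. For large $B$, the gap from $a$ to $a'$ is therefore at least $5d_1^2/(2N^2)+d_2$. Since $\|a'-a\|=O(N(d_1+d_2))$, inequality (6) holds with $\mu=c/N^4$.

*Step 4: a smaller load produces the slopes of Step 3.* We define a load of period $2m$ on the clock and drive coordinates.

On $[2i-1,2i]$, run segment $i$ and let $\tilde W$ be minus the last two components of $s$. On $[2i-2,2i-1]$, keep the three workers at rest and interpolate $\tilde W$ linearly. Let $V$ be the sum of the three workers' last two components, and put $\tilde U=\tilde W-V$. Both $\tilde U$ and $\tilde W$ are continuous and of size $O(1/N)$. Moreover,
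$$-\langle\tilde W,d\tilde U\rangle=-d\big(\tfrac12\|\tilde W\|^2\big)+\langle\tilde W,dV\rangle.$$
The last term integrates to $\eta$ on each running interval and vanishes on each resting interval. Hence the supply $\eta/2$ admits a periodic potential of size $O(1/N^2)$.

Divide positions and slopes by $C_1/N$, for a large constant $C_1$. This gives a load with supply $\varepsilon N/(2C_1^2)$. Condition (6) is unaffected by such a rescaling when heights are scaled quadratically.

Take $C_2>\max\{C_0,2C_1^2\}$ and argue by induction on $J$. For $J=1$, Step 2 applies. If Step 2 does not apply, the new load has supply at least $(C_2/N)^{J-1}$. It therefore has an engine with at most $3(J-1)$ workers, which we scale back.

Add our three workers to each configuration of this engine, padding all positions with zeros. Declare workers $i-1$ and $i$ to be additional movers in each transition that ends at a label in $(2i-1,2i]$. Every integer is a label, so these are the only transitions in which their positions change on segment $i$. Relabel each configuration by the time of the original load.

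In the combined system, the clock and drive components sum to $\tilde U+V=\tilde W$. So every worker records its intended slope on all coordinates where its positions can be nonzero. The result is an engine for the original load. ∎

### B.3 From an Engine to an Instance

*The slow worker.* Let $y_0=\theta/(4(2-\theta))\ge\theta/8$. Define a scalar load of period $2$ by $U(0)=\frac12$, $U(1)=-\frac12$, and
$$W=U+y_0\ \text{ on }(0,1],\qquad W=U-y_0\ \text{ on }(1,2],\qquad P=-U^2/2.$$
Its supply is $y_0$. Let $J=\lfloor(K-1)/3\rfloor$. If $\theta\ge(8C_2/N)^J$, Lemma 8 gives an engine with at most $K-1$ workers and $\mu=c/N^4$. We may assume $\mu\le1$.

Add a slow worker with one variable $y$ and $\phi(y)=y^2/2$. Its data point is the unit vector of the load coordinate, so its best response is $-U/2$. If it reads the state $(U,y)=(\frac12,y_0)$, its next delivery sets
$$y=(1-\theta)y_0-\theta/4=-y_0.$$
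The same holds with all signs reversed. Let it deliver after the last configuration at each integer time. We obtain a periodic *nominal* trajectory, on which every recorded slope is minus the sum of all positions.

*Convex interpolation.* For an engine worker with records $(a_j,s_j,h_j)$, put $\tilde h_j=h_j-\frac\mu2\|a_j\|^2$ and
$$g(a)=\tfrac\mu2\|a\|^2+\min\Big\{\sum_j\pi_j\tilde h_j:\ \pi\ge0,\ \sum_j\pi_j=1,\ \sum_j\pi_ja_j=a\Big\}.$$
Condition (6) gives
$$\tilde h_l-\tilde h_j-\langle s_j-\mu a_j,a_l-a_j\rangle\ge\tfrac\mu2\|a_l-a_j\|^2.$$
There are finitely many records. Hence there is $\zeta\in(0,1/(8K))$, common to all workers, such that every vector within $2K\zeta$ of $s_j$ is a subgradient of $g$ at $a_j$.

Consider a transition with movers $A$, and let $z$ be within $2K\zeta$ of the nominal sum of the other positions. The nominal new positions then satisfy the optimality conditions for
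$$\tfrac12\Big\|z+\sum_{k\in A}a_k\Big\|^2+\sum_{k\in A}g_k(a_k),\tag{8}$$
so they are its unique minimizer.

*Realization in the form (1).* Give each engine worker variables $a$ and $\pi$, with $0\le\pi_j\le1$. Replace $g$ by
$$\tfrac\mu2\|a\|^2+\tfrac\mu{2\Lambda}\|\pi\|^2+\sum_j\pi_j\tilde h_j+\tfrac\Lambda2\Big\|a-\sum_j\pi_ja_j\Big\|^2+\tfrac\Lambda2\Big(\sum_j\pi_j-1\Big)^2.$$
Take the entries of $a$ and $\pi/\sqrt\Lambda$ as dual variables. The expression is a sum of $\mu$-strongly convex functions of single variables, plus half the squared norm of a linear map. Represent that map by features used only by this worker. The resulting problem has the form (1).

Private features cancel in the numerator of $\sigma_{\min}$. What remains is $\sum_k\|a_k\|^2-\|\sum_ka_k\|^2\le\|\alpha\|^2$, with the slow worker included in the sums. Thus $\sigma_{\min}\le1$ for every $\Lambda$.

As $\Lambda\to\infty$, the $a$-part of the penalized minimizer converges to the minimizer of (8), uniformly over the allowed $z$. To see this, take any convergent sequence of values of $z$. The penalized minimizers are bounded, and their cluster points satisfy the constraints and minimize (8). Fix $\Lambda$ so that the error is at most $\zeta/2$ in every transition.

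*The schedule.* Start at the nominal positions just after a delivery of the slow worker. Carry out each transition to accuracy $\zeta/2$ using Lemma 7. By induction, each engine worker stays within $\zeta$ of its nominal position after every transition, and the slow worker stays within $K\zeta$. For the slow worker, the new error is at most $(1-\theta)K\zeta+\theta K\zeta/2$.

The load coordinate of $w$ is therefore above $1/4$ infinitely often and below $-1/4$ infinitely often. Give each unused worker a point orthogonal to all others, and let it deliver once per period.

The instance has $1+\sigma_{\min}/\mu\le1+N^4/c$. Choose $N$ as the largest multiple of $6$ for which this is at most $\kappa$. The hypothesis of Theorem 2 forces $\kappa\ge C$, so for large $C$ this $N$ is of order $\kappa^{1/4}$ and $\theta\ge(8C_2/N)^J$. ∎

## C Proof of Theorem 3 – Ridge Regression for Every $\kappa>1$

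Fix $b\in(0,1/8]$, put $s=b/2$, and fix an odd integer $N\ge80/b^3$.

For $Q\succ0$, minimizing $y^TQy$ over a set of coordinates is a $Q$-orthogonal projection. A *flip with factor $\rho\in[0,1)$* consists of $Q$, a vector $a$ with $a^TQa=1$, and a product $\Phi$ of such projections with $\Phi a=-\rho a$. Writing $r=Qa$, we also require
$$Q-b\,rr^T\succeq(1-2b)^2I,\qquad Q_{jj}+2s^2r_j^2\le1+2s^2\quad\text{for all }j.\tag{9}$$
In dimension one, $Q=a=1$ gives a flip with $\rho=0$.

**Lemma 9.** *A flip with factor $\rho$ in dimension $m$ yields a flip in dimension $m+N$ whose factor satisfies $1-\rho'\le(1-\rho)/2$.*

*Proof.* For $0\le i,j<N$, put $\chi_i=(-1)^i$ and
$$Z_{ij}=(1-2b)\mathbf 1_{i=j}+b\chi_i\chi_j+b\cos\frac{\pi(i-j)}N.$$
Define $Q'$ on $\mathbb R^m\times\mathbb R^N$ by the quadratic form
$$y^TQy+s^2(r^Ty)^2+2s(r^Ty)(\chi^Tc)+c^TZc.$$
It is positive definite, because $Z\succeq(1-2b)I+b\chi\chi^T$, $rr^T\preceq Q$ and $s^2<b$. Inner products below refer to $Q'$. We write $e_i$ for the new coordinate vectors and identify $a$ with $(a,0)$.

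*The projections.* The map $y\mapsto(y,0)-s\chi_i(r^Ty)e_i$ is an isometry from $(\mathbb R^m,Q)$ onto a subspace orthogonal to the unit vector $e_i$. It sends $a$ to $f_i=a-s\chi_ie_i$.

Add the new coordinate $i$ to every minimization in $\Phi$, and call the product $\Phi_i$. It kills $e_i$, acts as $\Phi$ on the image of the isometry, and fixes everything orthogonal to both. Vectors $(y,0)$ with $r^Ty=0$ are orthogonal to $V=\mathrm{span}(a,e_0,\dots,e_{N-1})$. Hence
$$\Phi_ix=x-\langle x,e_i\rangle e_i-(1+\rho)\langle x,f_i\rangle f_i\qquad(x\in V).\tag{10}$$

Define $S$ on $V$ by $Sa=-a$ and $Se_i=e_{i+1}$, where $e_N:=-e_0$. Since $N$ is odd, $S$ is an isometry, $S^N=-I$, and $\Phi_i=S^i\Phi_0S^{-i}$ on $V$. Therefore
$$\Phi_0x=\omega Sx\quad\Longrightarrow\quad\Phi_{N-1}\cdots\Phi_0x=-\omega^Nx.$$

*The vector.* For $\omega\in(0,1]$, define $h=h(\omega)$ by
$$\frac{1+h}{1+\omega}=\frac{\sum_j\omega^jZ_{0j}}{1+\omega^N}=\frac{1-2b}{1+\omega^N}+\frac b{1+\omega}+\frac b2\Big(1+\frac{1-\omega^2}{1-2\omega\cos(\pi/N)+\omega^2}\Big).$$
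Let $u=-s\omega$, $v=\omega-h$, and
$$x=\frac u{1+\omega^N}\sum_j\omega^je_j+\frac v{1+\omega}\,a\ne0.$$
Direct calculation gives
$$x-\omega Sx=(u+sv)e_0+vf_0,$$
$$\langle x,e_0\rangle=\frac{u(1+h)+sv}{1+\omega}=u+sv,\qquad\langle x,f_0\rangle=\frac{v-shu}{1+\omega}.$$
By (10), $\Phi_0x=\omega Sx$ holds exactly when
$$(\omega-\rho)(\omega-h)=(1+\rho)s^2\omega h.\tag{11}$$

At $\omega=1$ we have $h=0$, so the left side is larger. At $\omega_0=1-(1-\rho)/(2N)$, the last denominator in the definition of $h$ is at most $11/N^2$. Using $\omega_0^N\le\omega_0$ and $(1+\omega_0)^2\ge3$, we get
$$h\ge b(1-\omega_0)\Big(\frac{3N^2}{22}-\frac12\Big)\ge\frac{bN(1-\rho)}{20}\ge\frac{1-\rho}{s^2}.$$
At $\omega_0$, the left side of (11) is thus at most $(1-\rho)\omega_0$, and the right side is at least this. So (11) has a root $\omega\in[\omega_0,1)$. Take $a'=x/\|x\|_{Q'}$ and $\rho'=\omega^N\ge1-(1-\rho)/2$.

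*The conditions (9).* Taking norms in $\Phi_0a'=\omega Sa'$ gives
$$\langle a',e_0\rangle^2+\langle a',f_0\rangle^2\le\frac{1-\omega^2}{1-\rho^2}\le\frac1N.$$
Hence $g:=\langle a',a\rangle$ satisfies $g^2\le(1+s^2)/N\le1/4$. The definition of $Q'$ gives $r':=Q'a'=(gr,q)$ for some $q$, and $(q^Tc)^2\le c^TZc$ by Cauchy–Schwarz. The quadratic form of $Q'-b\,r'r'^T$ is therefore at least
$$y^TQy-\tfrac b2(r^Ty)^2+2s(r^Ty)(\chi^Tc)+(1-2b)c^TZc.$$
Completing the square in $\chi^Tc$, and using $s^2/(b(1-2b))\le b/2$, bounds this below by
$$y^TQy-b(r^Ty)^2+(1-2b)^2\|c\|^2.$$
This proves the first condition. For an old coordinate, $Q'_{jj}+2s^2r_j'^2=Q_{jj}+s^2(1+2g^2)r_j^2\le1+2s^2$. For a new coordinate, $Z_{ii}=1$ and $q_i^2\le1$. ∎

*Proof of Theorem 3.* Apply Lemma 9 a total of $J=\lfloor(K-2)/N\rfloor$ times. This gives a flip in dimension at most $K-1$ with $1-\rho\le2^{-J}$. Add one slow coordinate $c$, and let $\hat Q$ be the matrix of
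$$2F(y,c)=y^TQy+2s(r^Ty)c+c^2.$$
By (9), $\hat Q\succeq\mu I$ with $\mu=(1-2b)^2$, and its diagonal entries are at most $1+2s^2$. Factor $\hat Q-\mu I=X^TX$. This is a ridge regression problem with one point per worker, and
$$1+\frac{\sigma_{\min}}\mu=1+\frac{\lambda_{\max}(\mathrm{Diag}\,\hat Q-\hat Q)}\mu\le\frac{1+b^2/2}{(1-2b)^2}.$$
Choose $b$ so that this is at most $\kappa$. Give any unused workers orthogonal points, and let them deliver once per round.

In an ideal round, the slow worker reads, the others perform the minimizations of $\Phi$, and then the slow worker delivers. This defines a linear map $M$. For fixed $c$, the optimal $y$ is $-sca$. The plane $y=(g-sc)a$ is therefore invariant, and in the coordinates $(g,c)$ the map acts as
$$M_0=\begin{pmatrix}-\rho-\theta s^2&-\theta s(1-s^2)\\-\theta s&1-\theta(1-s^2)\end{pmatrix}.$$
We have
$$\det(I+M_0)=(1-\rho)\big(2-\theta(1-s^2)\big)-2\theta s^2,$$
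which is negative when $\theta>2^{-J}/s^2$. In that case $M$ has a real eigenvalue $\nu<-1$.

Let $\psi$ be a corresponding left eigenvector, and start where $\psi^T\alpha\ne0$. By Lemma 7, each round can be scheduled accurately enough that $|\psi^T\alpha|$ grows by a factor of at least $(1+|\nu|)/2>1$. The iterates are therefore unbounded. Since $N$ and $s$ depend only on $\kappa$, the theorem follows. ∎
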